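\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Policy Optimization of Finite-Horizon Kalman Filter:\\ A Short Convergence Proof by Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li and Ni that stochastic gradient descent learns the finite-horizon Kalman gain at a global linear rate when the noise covariances are unknown. Firstly, the excess cost of a filter is written as its squared distance to the Kalman filter. Secondly, one recursion for the difference of two filters is shown to control the gradient, the Hessian and the sampling error. Thirdly, one Taylor expansion gives the convergence of both the exact and the stochastic method. The original step sizes and rate are retained, and the sample complexity improves from $O(\epsilon^{-2}\ln(1/\delta))$ to $O(\epsilon^{-1}\ln(1/\delta))$.
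\end{abstract}

\section{Introduction}

The gain of the Kalman filter (KF) \cite{Kalman} is computed from noise covariance matrices, which are seldom available in practice. Adaptive filtering offers several classical remedies \cite{Mehra}. A more recent one is to regard the gain as a policy and to minimize an output prediction error by gradient descent (GD) or stochastic gradient descent (SGD).

This approach comes from the linear-quadratic regulator (LQR). Fazel et al.\ \cite{Fazel} prove global convergence of GD for LQR from a Polyak--{\L}ojasiewicz (PL) condition \cite{Polyak} and an almost smoothness identity. Hambly et al.\ \cite{Hambly} treat the finite horizon. For continuous-time LQR, Fatkhullin and Polyak \cite{FP} combine the PL condition with a Hessian bound on a sublevel set. On the estimation side, the work \cite{Zhang} learns the steady-state KF by a receding-horizon method, the work \cite{Talebi} learns the steady-state gain by SGD, and the work \cite{BO} studies the gradient flow of the steady-state innovation loss.

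For the finite-horizon KF, Li and Ni \cite[Theorem 4]{LN} show that $O(\epsilon^{-2}\ln(1/\delta))$ output trajectories suffice for SGD to converge linearly, with probability $1-\delta$, until the excess cost is below $\epsilon$. Their proof passes to a dual LQR problem, imports perturbation estimates from \cite{Hambly}, proves a local Lipschitz bound for the cost, and expands the gradient estimator in block matrices. The purpose of this paper is to prove their theorem without these steps. The contributions are the following.
\begin{itemize}
\item All filters are driven by the innovations of the Kalman filter. A single bound on the derivative of the state estimate then controls both the curvature of the cost and the sampling error. The only result quoted without proof is the standard bound on the singular values of a Gaussian matrix.
\item The resulting Theorem \ref{th:sgd} is stronger than the original. It needs $O(\epsilon^{-1}\ln(1/\delta))$ trajectories, it bounds all iterates, and its step size condition omits a factor of \cite{LN} that is exponentially small in the horizon. One constant of \cite{LN} contains a misprint, which has to be corrected for the original statement to hold (Remark \ref{rem:step}).
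\end{itemize}

Section 2 states the problem and derives the basic identities. Sections 3 and 4 treat GD and SGD. Section 5 compares the argument with earlier ones, and Section 6 gives an example concerning the misprint.

\textit{Notation}. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\lambda_{\min}$ is the least eigenvalue, and $\preceq$ is the semidefinite order. The horizon is $M$, and $\T=\{0,\dots,M-1\}$. Sums, maxima and minima over $t$ run over $\T$ unless indicated otherwise.

\section{Problem formulation}

\subsection{Kalman filter}

The system is
\[
x_{t+1}=Ax_t+\omega_t,\qquad y_t=Cx_t+v_t,\qquad x_t\in\mathbb{R}^N,\ y_t\in\mathbb{R}^m,
\]
where $x_0\sim\mathcal N(\bar x_0,P_0)$, $\omega_t\sim\mathcal N(0,Q_t)$ and $v_t\sim\mathcal N(0,R_t)$ are independent. The learner knows $A$, $C$ and $\bar x_0$, but not the covariances. The matrix $P_0$ may be singular. Assumptions 1--3 of \cite{LN}, collected below, are in force throughout.

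\begin{assumption}\label{as}
All $Q_t$ and $R_t$ are positive definite, $(C,A)$ is observable, and $A$ is invertible.
\end{assumption}

A gain $\K=(K_0,\dots,K_{M-1})\in\mathbb{R}^{N\times Mm}$ defines the filter
\begin{equation}\label{filter}
\hat x_0=\bar x_0,\qquad \nu_t=y_{t+1}-CA\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+K_t\nu_t .
\end{equation}
Let $e_t=x_t-\hat x_t$ and $A_t=(I-K_tC)A$. Then
\begin{equation}\label{error}
\nu_t=CAe_t+C\omega_t+v_{t+1},\qquad
e_{t+1}=Ae_t+\omega_t-K_t\nu_t=A_te_t+(I-K_tC)\omega_t-K_tv_{t+1}.
\end{equation}
Both $e_t$ and $\nu_t$ are centered. If $P_t$ is the covariance of $e_t$, the covariance of $\nu_t$ is
\[
H_t=CAP_t(CA)^T+CQ_tC^T+R_{t+1}.
\]
A star marks the quantities that belong to the Kalman gain $\K^*$, which is defined recursively by
\[
K_t^*=\big(AP_t^*(CA)^T+Q_tC^T\big)(H_t^*)^{-1}.
\]
By \eqref{error}, this formula says exactly that $\E[e_{t+1}^*\nu_t^{*T}]=0$.

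Let $\cV_t$ be the set of linear functions of $\nu_0^*,\dots,\nu_{t-1}^*$, with $\cV_0=\{0\}$. We use the classical innovation property \cite{Kalman,Kailath}:
\begin{equation}\label{orth}
e_t^*\ \text{and}\ \nu_t^*\ \text{are uncorrelated with}\ \cV_t .
\end{equation}
It follows by induction. If $e_t^*$ is uncorrelated with $\cV_t$, then so are $\nu_t^*$ and $e_{t+1}^*$ by \eqref{error}, and $e_{t+1}^*$ is also uncorrelated with $\nu_t^*$.

\subsection{Optimization formulation}

The learning problem of \cite{LN} is the following.

\medskip
\textbf{Problem 1.} Minimize over $\K$ the prediction error
\[
f_1(\K)=\E\sum_{t=1}^{M}\sum_{n=1}^{N}\|y_{t+n}-CA^n\hat x_t\|^2 .
\]

Put $\Sigma=\sum_{n=1}^N(CA^n)^TCA^n$, which is positive definite by Assumption \ref{as}. For sequences of square-integrable random vectors in $\mathbb{R}^N$, define
\[
\langle a,b\rangle=\sum_{t=1}^M\E[a_t^T\Sigma b_t],\qquad \|a\|_\Sigma^2=\langle a,a\rangle .
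\]
The residuals of Problem 1 are
\begin{equation}\label{residual}
y_{t+n}-CA^n\hat x_t=CA^ne_t+\Big(\sum_{i=0}^{n-1}CA^{n-1-i}\omega_{t+i}+v_{t+n}\Big).
\end{equation}
The bracket is independent of $e_t$ and does not involve $\K$. Hence $f_1$ is the sum of a nonnegative constant and the cost $f(\K):=\|e\|_\Sigma^2$. We write $g(\K)=f(\K)-f(\K^*)$ for the excess cost.

\subsection{The excess cost as a distance}

Fix $\K$. For inputs $u_t$, $t\in\T$, let $\cT[u_t]$ denote the sequence $a$ given by $a_0=0$ and $a_{t+1}=A_ta_t+u_t$. Define
\begin{equation}\label{gram}
\Sigma_{M-1}=\Sigma,\qquad \Sigma_{t-1}=\Sigma+A_t^T\Sigma_tA_t,\quad 1\le t\le M-1.
\end{equation}
For any sequences with $a_0=b_0=0$, collecting the terms with equal time index gives
\begin{equation}\label{tele}
\langle a,b\rangle=\sum_t\E\big[a_{t+1}^T\Sigma_tb_{t+1}-(A_ta_t)^T\Sigma_t(A_tb_t)\big].
\end{equation}
Taking $a=b=\cT[u_t]$, we obtain
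\begin{equation}\label{iso}
\|\cT[u_t]\|_\Sigma^2=\sum_t\E[u_t^T\Sigma_tu_t]\qquad\text{if }\E[u_su_t^T]=0\text{ for all }s\ne t.
\end{equation}

\begin{lemma}\label{le:diff}
If $\hat x'$ and $\nu'$ belong to another gain $\K'$, then
\begin{equation}\label{diff}
\hat x'-\hat x=\cT[(K_t'-K_t)\nu_t'].
\end{equation}
In particular, with $d=\hat x-\hat x^*$ and $D_t=K_t-K_t^*$, we have $d=\cT[D_t\nu_t^*]$, $d_t\in\cV_t$, and
\begin{equation}\label{dist}
g(\K)=\|d\|_\Sigma^2=\sum_t\tr(\Sigma_tD_tH_t^*D_t^T).
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two copies of \eqref{filter} and using $\nu_t'-\nu_t=-CA(\hat x_t'-\hat x_t)$ gives
\[
\hat x_{t+1}'-\hat x_{t+1}=A_t(\hat x_t'-\hat x_t)+(K_t'-K_t)\nu_t',
\]
which is \eqref{diff}. The choice $\K'=\K^*$ yields $d=\cT[D_t\nu_t^*]$, so $d_t\in\cV_t$. Now $e=e^*-d$, and $\langle e^*,d\rangle=0$ by \eqref{orth}. This proves the first equality of \eqref{dist}. The second follows from \eqref{orth} and \eqref{iso}.
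\end{proof}

By \eqref{dist}, $\K^*$ is the unique solution of Problem 1. To bound $\Sigma_t$, set
\[
\sigma=\lambda_{\min}(\Sigma),\qquad q=\min_t\lambda_{\min}(A^{-1}Q_tA^{-T}),\qquad \cB(\K)=f(\K)/q+N\|\Sigma\|.
\]

\begin{lemma}\label{le:gram}
For every $\K$ and $t\in\T$, we have $\sigma I\preceq\Sigma_t\preceq\cB(\K)I$.
\end{lemma}

\begin{proof}
By \eqref{error}, $e$ is the sum of $\cT[(I-K_tC)\omega_t]$ and a linear function of $e_0,v_1,\dots,v_M$, and these two parts are orthogonal. Since $Q_t\succeq qAA^T$, \eqref{iso} gives $f(\K)\ge q\sum_t\tr(A_t^T\Sigma_tA_t)$. Both bounds now follow from \eqref{gram}.
\end{proof}

\section{Exact GD method}

Fix an arbitrary initial gain $\K_0\neq\K^*$. Put $g_0=g(\K_0)$, $B=\cB(\K_0)$, and
\begin{gather*}
r=\min_t\lambda_{\min}(R_{t+1}),\qquad \kappa=\frac{\|CA\|}{\sqrt\sigma},\qquad c_1=\frac{\cB(\K^*)}{4r\sigma^2},\\
\Lambda=\max_t\|CQ_tC^T+R_{t+1}\|+\|CA\|^2\Big(\frac{f(\K_0)}{\sigma}+\|P_0\|\Big),\qquad
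\beta=4B\Lambda+4\kappa B\sqrt{2\Lambda g_0}.
\end{gather*}
The constants $c_1$ and $\Lambda$ are those of \cite{LN}, where the latter is written $\|\Lambda_{\max}\|$. Since $B,\cB(\K^*)\ge\sigma$ and $\Lambda\ge r$,
\begin{equation}\label{trivial}
c_1\beta\ge4c_1B\Lambda\ge1 .
\end{equation}

Take a gain $\K$ and a direction $\Delta=(\Delta_0,\dots,\Delta_{M-1})$ with $\|\Delta\|_F=1$. Let $d(s)$ be the sequence $d$ of the gain $\K+s\Delta$; it is a polynomial in $s$. The innovations of that gain are $\nu_t^*-CAd_t(s)$. With $\cS a:=\cT[\Delta_tCAa_t]$, identity \eqref{diff} therefore reads
\[
d(s)=d+s\big(\cT[\Delta_t\nu_t^*]-\cS d(s)\big).
\]
The operators $\cT$ and $\cS$ do not depend on $s$. So the first two derivatives at $s=0$ are
\begin{equation}\label{deriv}
\dot d=\cT[\Delta_t\nu_t^*]-\cS d=\cT[\Delta_t\nu_t],\qquad \ddot d=-2\cS\dot d .
\end{equation}
The next two lemmas give the PL condition and the smoothness of $f$.

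\begin{lemma}\label{le:pl}
For every $\K$, we have $g(\K)\le c_1\|\nabla f(\K)\|_F^2$.
\end{lemma}

\begin{proof}
Let $E_t=\E[d_{t+1}\nu_t^T]$. Apply \eqref{tele} to $d$ and $\dot d$. There $A_td_t$ may be replaced by $d_{t+1}$, because the difference $D_t\nu_t^*$ is uncorrelated with $\dot d_t\in\cV_t$. Since $\dot d_{t+1}-A_t\dot d_t=\Delta_t\nu_t$, the derivative of $f$ along $\Delta$ is
\[
2\langle d,\dot d\rangle=2\sum_t\E[d_{t+1}^T\Sigma_t\Delta_t\nu_t]=2\sum_t\tr(\Delta_t^T\Sigma_tE_t).
\]
Thus the gradient with respect to $K_t$ is $2\Sigma_tE_t$, and $\|\nabla f(\K)\|_F^2\ge4\sigma^2\sum_t\|E_t\|_F^2$.

Next, \eqref{diff} with $(\K^*,\K)$ in place of $(\K,\K')$ gives $A_t^*d_t=d_{t+1}-D_t\nu_t$. Hence \eqref{tele} for the gain $\K^*$ yields
\[
\|d\|_\Sigma^2=\sum_t\tr\big(\Sigma_t^*(E_tD_t^T+D_tE_t^T-D_tH_tD_t^T)\big)
\le\frac1r\sum_t\tr(\Sigma_t^*E_tE_t^T)\le\frac{\cB(\K^*)}{r}\sum_t\|E_t\|_F^2 .
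\]
The first inequality uses $H_t\succeq rI$ and $(E_t-rD_t)(E_t-rD_t)^T\succeq0$, and the second uses Lemma \ref{le:gram}. Combining the two estimates proves the lemma.
\end{proof}

\begin{lemma}\label{le:smooth}
If $g(\K)\le g_0$ and $\|\Delta\|_F=1$, then $\|\dot d\|_\Sigma^2\le2B\Lambda$ and $\nabla^2f(\K)[\Delta,\Delta]\le\beta$.
\end{lemma}

\begin{proof}
We have $\Sigma_t\preceq BI$ by Lemma \ref{le:gram}. Let $a_0=0$, and split the input of $\cS a$ into $M$ inputs, each supported at one time. Then \eqref{iso}, the triangle inequality and the Cauchy--Schwarz inequality give
\[
\|\cS a\|_\Sigma\le\kappa\sqrt B\sum_t\|\Delta_t\|\,\big(\E[a_t^T\Sigma a_t]\big)^{1/2}\le\kappa\sqrt B\,\|a\|_\Sigma .
\]
Let $h=\max_t\|H_t^*\|$. Since $\|P_t^*\|\le f(\K^*)/\sigma+\|P_0\|$, we have $h+\kappa^2g_0\le\Lambda$. By \eqref{deriv} and \eqref{iso},
\[
\|\dot d\|_\Sigma\le\sqrt{Bh}+\kappa\sqrt{Bg_0}\le\sqrt{2B\Lambda}.
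\]
Finally, by \eqref{dist} and \eqref{deriv},
\[
\nabla^2f(\K)[\Delta,\Delta]=2\|\dot d\|_\Sigma^2-4\langle d,\cS\dot d\rangle\le4B\Lambda+4\sqrt{g_0}\,\kappa\sqrt B\sqrt{2B\Lambda}=\beta.\qedhere
\]
\end{proof}

From now on, the step size $\eta$ and the rate $\alpha$ satisfy
\begin{equation}\label{step}
0<\eta<\frac{3}{2\beta},\qquad \alpha=\frac{\eta}{8c_1}.
\end{equation}

\begin{remark}\label{rem:step}
The rate $\alpha$ is that of \cite{LN}, and \eqref{step} contains all of its step sizes. Indeed, the requirement there is $\eta\le\min\{c_3,c_4\}$, where, for a certain $\rho>1$,
\[
c_3=\frac{\min\{1,\sigma\}}{4B\sqrt{M\Lambda g_0/\sigma}\;\frac{\rho^{2M}-1}{\rho^2-1}(2\rho+1)\|\Sigma\|\max\{\|CA\|,1\}}\le\frac1{12\kappa B\sqrt{\Lambda g_0}},\qquad
c_4=\frac1{4\Lambda(\frac12+B)}.
\]
This implies $\eta\beta\le1+\sqrt2/3<3/2$. Moreover, $\kappa^2g_0\le\Lambda$ gives $\beta<10B\Lambda$, so every $\eta\le1/(7B\Lambda)$ is also allowed.

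In \cite{LN}, the matrix $A^{-1}Q_tA^{-T}$ in the definition of $\cB$ is printed as $A^{-T}Q_tA^{-1}$. We use the former, which is what the computation there produces. Section 6 shows that the theorem fails with the printed version.
\end{remark}

The following lemma handles exact and inexact gradient steps together.

\begin{lemma}\label{le:descent}
Let \eqref{step} hold, let $g(\K)\le g_0$ and $0\le\epsilon\le g_0$, and let $\xi\in\mathbb{R}^{N\times Mm}$ satisfy $\|\xi\|_F^2\le\epsilon/(32c_1)$. Then
\[
g\big(\K-\eta(\nabla f(\K)+\xi)\big)\le(1-\alpha)\max\{g(\K),\epsilon\}.
\]
If $\xi=0$, the left side is at most $(1-2\alpha)g(\K)$.
\end{lemma}

\begin{proof}
Write $G=\nabla f(\K)$ and $\phi(s)=g(\K-s(G+\xi))$. Let $s$ be the largest number in $[0,\eta]$ such that $\phi''\le\frac3{2\eta}\|G+\xi\|_F^2$ on $[0,s]$. It exists because this inequality holds at $0$ by Lemma \ref{le:smooth}. Taylor's formula gives
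\begin{equation}\label{taylor}
\phi(s)-\phi(0)\le-s\tr\big(G^T(G+\xi)\big)+\tfrac34s\|G+\xi\|_F^2
=s\Big(-\tfrac14\|G\|_F^2+\tfrac12\tr(G^T\xi)+\tfrac34\|\xi\|_F^2\Big).
\end{equation}
Since $\frac12\tr(G^T\xi)\le\frac1{16}\|G\|_F^2+\|\xi\|_F^2$, the last bracket is at most $-\frac3{16}\|G\|_F^2+2\|\xi\|_F^2$. Also $s<3c_1/2$ by \eqref{trivial}. Lemma \ref{le:pl} therefore yields
\begin{equation}\label{onestep}
\phi(s)\le\Big(1-\frac{3s}{16c_1}\Big)\phi(0)+\frac{s\epsilon}{16c_1}\le\Big(1-\frac{s}{8c_1}\Big)\max\{\phi(0),\epsilon\}\le g_0 .
\end{equation}
We claim that $s=\eta$. This is clear if $G+\xi=0$. Otherwise, \eqref{onestep} and Lemma \ref{le:smooth} give $\phi''(s)\le\beta\|G+\xi\|_F^2<\frac3{2\eta}\|G+\xi\|_F^2$, so by continuity $s<\eta$ would contradict maximality. The first assertion is now \eqref{onestep}. The second follows from \eqref{taylor} and Lemma \ref{le:pl}.
\end{proof}

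Iterating the case $\xi=0$ recovers \cite[Theorem 3]{LN}.

\begin{theorem}\label{th:gd}
Under Assumption \ref{as} and \eqref{step}, the iterates $\K_{k+1}=\K_k-\eta\nabla f(\K_k)$ satisfy $g(\K_k)\le(1-2\alpha)^kg_0$ for all $k\ge0$.
\end{theorem}

\section{SGD method}

\subsection{Estimation of the gradient}

The method of \cite{LN} draws one batch of trajectories and reuses it at every step.

\medskip
\noindent\textbf{Algorithm 1} \cite{LN}\textbf{.} Draw $L$ independent trajectories $y_1(l),\dots,y_{M+N}(l)$, $l=1,\dots,L$. Let $\hat x_t(l)$ be the output of the filter \eqref{filter} with gain $\K$ on the $l$-th trajectory, and set
\[
\hat f_1(\K)=\frac1L\sum_{l=1}^L\sum_{t=1}^M\sum_{n=1}^N\|y_{t+n}(l)-CA^n\hat x_t(l)\|^2,\qquad \hat\nabla f=\nabla\hat f_1 .
\]
Starting from $\K_0$, iterate $\K_{k+1}=\K_k-\eta\hat\nabla f(\K_k)$.
\medskip

The noise vector $(e_0,\omega_0,\dots,\omega_{M+N-1},v_1,\dots,v_{M+N})$ has dimension $z=N(M+N+1)+m(M+N)$. We may realize it as a fixed linear image of a standard Gaussian vector $\zeta\in\mathbb{R}^z$. Let $\zeta_l$ be the copy of $\zeta$ that generates the $l$-th trajectory, and put $W=\frac1L\sum_{l=1}^L\zeta_l\zeta_l^T$.

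\begin{lemma}\label{le:sample}
For every realization of the samples and every $\K$ with $g(\K)\le g_0$,
\[
\|\hat\nabla f(\K)-\nabla f(\K)\|_F^2\le8B\Lambda f_1(\K_0)\,\|W-I\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{error} and \eqref{residual}, the vector of all residuals is $\Psi\zeta$, where the matrix $\Psi$ is a polynomial in $\K$. Hence $f_1=\|\Psi\|_F^2$ and $\hat f_1-f_1=\tr(\Psi(W-I)\Psi^T)$. Along a unit direction $\Delta$, the residual with index $(t,n)$ has derivative $-CA^n\dot d_t$, so $\|\dot\Psi\|_F^2=\E\|\dot\Psi\zeta\|^2=\|\dot d\|_\Sigma^2$. By Lemma \ref{le:smooth}, the derivative of $\hat f_1-f_1$ along $\Delta$ is
\[
2\tr\big(\dot\Psi(W-I)\Psi^T\big)\le2\|\dot\Psi\|_F\|\Psi\|_F\|W-I\|\le2\sqrt{2B\Lambda f_1(\K_0)}\,\|W-I\|.
\]
Since $\nabla f_1=\nabla f$, taking the supremum over $\Delta$ proves the lemma.
\end{proof}

\subsection{Convergence of SGD method}

We quote the following standard fact; see \cite[Theorem II.13]{DS} or \cite[Corollary 5.35]{Vershynin}.

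\begin{lemma}\label{le:ds}
Let $L\ge z$ and $u\ge0$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $L\times z$ matrix with independent standard Gaussian entries lie in $[\sqrt L-\sqrt z-u,\ \sqrt L+\sqrt z+u]$.
\end{lemma}

\begin{theorem}\label{th:sgd}
Let Assumption \ref{as} and \eqref{step} hold, let $0<\epsilon\le g_0$ and $0<\delta<1$, and let
\begin{equation}\label{samples}
L\ge\frac{48^2\,c_1B\Lambda f_1(\K_0)}{\epsilon}\Big(\sqrt z+\sqrt{2\ln(2/\delta)}\Big)^2 .
\end{equation}
Then, with probability at least $1-\delta$, the iterates of Algorithm 1 satisfy
\begin{equation}\label{main}
g(\K_k)\le\max\{(1-\alpha)^kg_0,\ (1-\alpha)\epsilon\}\qquad\text{for all }k\ge0 .
\end{equation}
In particular, whenever $f(\K_k)-f(\K^*)\ge\epsilon$,
\[
f(\K_k)-f(\K^*)\le(1-\alpha)^k\big(f(\K_0)-f(\K^*)\big).
\]
\end{theorem}

\begin{proof}
Let $\tau=(\sqrt z+\sqrt{2\ln(2/\delta)})/\sqrt L$. From \eqref{samples}, \eqref{trivial} and $\epsilon\le f_1(\K_0)$ we get $\tau\le1$. By Lemma \ref{le:ds}, with probability at least $1-\delta$ the eigenvalues of $W$ lie in $[(1-\tau)^2,(1+\tau)^2]$, so that $\|W-I\|\le3\tau$. On this event, Lemma \ref{le:sample} gives
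\[
\|\hat\nabla f(\K)-\nabla f(\K)\|_F^2\le72B\Lambda f_1(\K_0)\tau^2\le\frac{\epsilon}{32c_1}
\]
simultaneously for all $\K$ with $g(\K)\le g_0$. Hence, by Lemma \ref{le:descent}, $g(\K_k)\le g_0$ implies $g(\K_{k+1})\le(1-\alpha)\max\{g(\K_k),\epsilon\}\le g_0$. Induction on $k$ proves \eqref{main}.
\end{proof}

By Remark \ref{rem:step} and the inequality $1/\epsilon\le g_0/\epsilon^2$, Theorem \ref{th:sgd} contains \cite[Theorem 4]{LN}. For $\epsilon>g_0$ the target accuracy is met at the start and there is nothing to prove. The convergence of the gains \cite[Corollary 3]{LN} follows as well.

\begin{corollary}
On the event of Theorem \ref{th:sgd}, whenever $g(\K_k)\ge\epsilon$,
\[
\|\K_k-\K^*\|_F^2\le\frac{Bh}{\sigma r}(1-\alpha)^k\|\K_0-\K^*\|_F^2,\qquad h=\max_t\|H_t^*\|.
\]
\end{corollary}

\begin{proof}
By \eqref{dist} and Lemma \ref{le:gram}, $\sigma r\|\K-\K^*\|_F^2\le g(\K)\le\cB(\K)h\|\K-\K^*\|_F^2$. Use the lower bound at $\K_k$ and the upper bound at $\K_0$.
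\end{proof}

\begin{remark}
Apart from Lemma \ref{le:ds}, the argument uses only the means and covariances of the noise. For other noise laws, such as the subgaussian ones mentioned in \cite{LN}, any tail bound on $\|W-I\|$ for the whitened noise can take its place.
\end{remark}

\section{Discussions}

The simplification relative to \cite{LN} occurs in three places.
\begin{itemize}
\item The dual control problem and the equivalence results of \cite[Theorem 1 and Corollary 1]{LN} are replaced by Pythagoras' identity \eqref{dist}.
\item In \cite[Lemmas 3 and 5]{LN}, the matrices $\Sigma_t$, $P_t$, $E_t$ and $H_t$ are compared at two different gains. This needs perturbation lemmas from \cite{Hambly}, a bound on the gains obtained from a reverse PL inequality, and estimates of products of the $A_t$ by powers of $\rho$. Here \eqref{deriv} involves only one gain, and all those products are absorbed in $\Sigma_t\preceq BI$. No perturbation estimate and no bound on the gains is used.
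\item The expansion of the estimator in \cite[Lemma 4, Corollary 2 and Lemma 7]{LN} is replaced by the identity $\|\dot\Psi\|_F=\|\dot d\|_\Sigma$, whose right side has already been bounded for the Hessian.
\end{itemize}
The better sample complexity is a by-product. In \cite{LN} the gradient error enters linearly, through the Lipschitz constant of $f$, whereas in Lemma \ref{le:descent} it enters quadratically.

Several ingredients come from earlier work. The cost, the algorithm, the bound of Lemma \ref{le:gram}, and the idea of controlling all iterations by one sample covariance matrix are due to Li and Ni \cite{LN}. Lemma \ref{le:pl} is their PL inequality, and its proof is the completion of squares of \cite{Fazel,Hambly} written for filters. The scheme of a Hessian bound on a sublevel set followed by the PL condition is used for LQR in \cite{FP}, and Lemma \ref{le:descent} is a version of the usual inexact gradient argument.

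The closest work in spirit is that of Belabbas and Olshevsky \cite{BO}. In steady state, they factor the gradient into a Gramian and an error--innovation covariance. In the proof of their Lemma 4.5 they also use the recursion \eqref{diff} and the whiteness of the innovations to linearize at the Kalman gain. Their result concerns the exact gradient flow, with constants obtained by compactness. The step taken here is to use this recursion at every gain together with \eqref{dist}, which gives the explicit bounds of Lemmas \ref{le:smooth} and \ref{le:sample}.

\section{Example}

This section is not used in the proof. It shows that the correction in Remark \ref{rem:step} is necessary. Let $N=M=2$, $m=1$, $P_0=0$, $0<\mu<1$, and
\[
A=\begin{bmatrix}0&\mu\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&3\end{bmatrix},\qquad Q_t=\diag(1,\mu),\qquad R_t=\mu .
\]
Assumption \ref{as} holds, and $\lambda_{\min}(A^{-T}Q_tA^{-1})=1$. As $\mu\to0$,
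\[
K_t^*\to(1,0)^T,\quad H_t^*\to1,\quad P_t^*\to0,\quad \Sigma\to\diag(9,0),\quad \Sigma_0^*\to\diag(90,0).
\]
So the printed version of $\cB(\K^*)$ tends to $18$, and it does not bound $\|\Sigma_0^*\|$.

To contradict the theorem itself, keep $A$ and $C$ and replace the covariances by
\[
Q_0=\diag(1,\mu^3),\qquad Q_1=\diag(1,\mu^3),\qquad R_t=\mu^3 .
\]
The five limits above are unchanged. Now $\lambda_{\min}(A^{-T}Q_tA^{-1})=\mu$ for $t\in\T$. The gain with $K_0=K_1=(1,0)^T$ cancels the first component of $\omega_t$ in \eqref{error}, so $f(\K^*)=O(\mu^3)$. Also $\det\Sigma=\mu^2(9-\mu)^2$, so $\sigma\sim9\mu^2$. Hence, evaluated at $\K^*$, the printed $\cB$ again tends to $18$, $\Lambda$ tends to $1$, and $c_4$ tends to $1/74$.

Fix a small $\mu$ and start from $\K_0=\K^*+\theta(p,0)$, where $p$ is a leading eigenvector of $\Sigma_0^*$. As $\theta\to0$ we have $c_3\to\infty$, so the printed rule allows $\eta=c_4$. By \eqref{dist}, one exact gradient step multiplies $g$ by
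\[
\big(1-2\eta\|\Sigma_0^*\|H_0^*\big)^2+o(1),
\]
which is close to $(1-180/74)^2>2$. By the law of large numbers, the first step of Algorithm 1 then also increases the cost, with probability tending to one as $L\to\infty$.

\section{Conclusion}

The convergence theorem of Li and Ni follows from the orthogonality of the Kalman innovations, one recursion for the difference of two filters, and one descent inequality. The same argument allows a wider range of step sizes and reduces the number of trajectories from order $\epsilon^{-2}$ to order $\epsilon^{-1}$.

\begin{thebibliography}{99}

\bibitem{Kalman} R. E. Kalman. A new approach to linear filtering and prediction problems. \emph{Journal of Basic Engineering}, 82(1):35--45, 1960.

\bibitem{Mehra} R. K. Mehra. Approaches to adaptive filtering. \emph{IEEE Transactions on Automatic Control}, 17(5):693--698, 1972.

\bibitem{Fazel} M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{International Conference on Machine Learning}, 2018. arXiv:1801.05039.

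\bibitem{Polyak} B. T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\bibitem{Hambly} B. Hambly, R. Xu, and H. Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. \emph{SIAM Journal on Control and Optimization}, 59(5), 2021. arXiv:2011.10300.

\bibitem{FP} I. Fatkhullin and B. Polyak. Optimizing static linear feedback: gradient method. \emph{SIAM Journal on Control and Optimization}, 59(5), 2021. arXiv:2004.09875.

\bibitem{Zhang} X. Zhang, B. Hu, and T. Ba\c{s}ar. Learning the Kalman filter with fine-grained sample complexity. In \emph{American Control Conference}, 2023. arXiv:2301.12624.

\bibitem{Talebi} S. Talebi, A. Taghvaei, and M. Mesbahi. Data-driven optimal filtering for linear systems with unknown noise covariances. In \emph{Advances in Neural Information Processing Systems 36}, 2023. arXiv:2305.17836.

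\bibitem{BO} M. A. Belabbas and A. Olshevsky. Interpretable gradient descent for the Kalman gain. arXiv:2507.14354, 2025.

\bibitem{LN} H. Li and Y.-H. Ni. Policy optimization of finite-horizon Kalman filter with unknown noise covariance. arXiv:2310.15467, 2023.

\bibitem{Kailath} T. Kailath. An innovations approach to least-squares estimation, Part I: Linear filtering in additive white noise. \emph{IEEE Transactions on Automatic Control}, 13(6):646--655, 1968.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume I, pages 317--366. North-Holland, 2001.

\bibitem{Vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012. arXiv:1011.3027.

\end{thebibliography}
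\end{document}
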